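\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}_\gamma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\title{A Parallelogram Proof of the Linear Convergence of the Proximal Gradient Method Under Polyak-{\L}ojasiewicz Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong, Jiang and He used performance estimation to obtain explicit linear rates for the proximal gradient method under the Polyak-{\L}ojasiewicz (PL) inequality and its residual variant. We give a short proof of all four of their convergence theorems, with the same hypotheses, the same constants and every step size in $(0,\frac2L)$. We view one step as the diagonal of a parallelogram and apply the usual quadratic bounds at the other two vertices. The rates then follow by comparing three coefficients, without interpolation theorems or dual multipliers.
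\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the composite problem
\[
\min_{x\in\R^d} F(x):=f(x)+h(x),
\]
in which $f:\R^d\to\R$ has an $L$-Lipschitz gradient, $L>0$, and $h:\R^d\to\R\cup\{+\infty\}$ is closed, proper and convex. The minimum value $F_*$ is assumed to be attained. Given $x_1$ and a step size $\gamma\in(0,\frac2L)$, the proximal gradient method (PGM) \cite{beck} computes
\begin{equation}\label{eq:pgm}
x_{i+1}=\prox_{\gamma h}\bigl(x_i-\gamma\nabla f(x_i)\bigr),\qquad
\prox_{\gamma h}(x):=\operatorname*{argmin}_{y}\Bigl\{h(y)+\frac1{2\gamma}\|y-x\|^2\Bigr\}.
\end{equation}

Polyak \cite{polyak} showed that the PL inequality can replace strong convexity in the linear convergence of gradient descent. For the PGM, linear convergence under its subgradient version was studied by Bolte et al.\ \cite{bolte}, Li and Pong \cite{lipong}, and Garrigos et al.\ \cite{garrigos}. Zhang and Zhang \cite{zhang} treated convex $f$ and $\gamma\le\frac1L$ under a residual version, called the RPL inequality. Kong, Jiang and He \cite{kjh} then gave explicit rates on the whole interval $(0,\frac2L)$, for both inequalities and for both convex and nonconvex $f$.

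The proofs in \cite{kjh} come from the performance estimation problem (PEP) of Drori and Teboulle \cite{drori} and the interpolation conditions of Taylor et al.\ \cite{taylor1,taylor2}. They distinguish eight cases, each with three to five multipliers inferred from numerical solutions of a semidefinite program. Recently, Cortild and Ketels \cite[Theorem 4.1]{ck} found a smaller, tight factor under the PL inequality when $\gamma\le\frac1L$. Their argument differentiates a time-dependent envelope and does not cover longer steps, which include the best step sizes for the PL bounds of \cite{kjh}.

Sharp estimates for the decrease in a single step are also closely related to our work. For gradient descent, the threshold $\frac{\sqrt3}{L}$ appears in Abbaszadehpeivasti et al.\ \cite{adz1,adz2}, and $\frac{3}{2L}$ appears in the elementary convex analysis of Teboulle and Vaisbourd \cite{tv}. Rotaru et al.\ treated general curvature bounds \cite{rgp} and studied the PGM through the difference-of-convex algorithm \cite{rpg}. Berg Thomsen et al.\ \cite{simple} developed procedures for simplifying PEP certificates.

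Our contribution is a simpler proof of Theorems 1, 3, 5 and 7 of \cite{kjh}, which are Theorems \ref{thm:1}--\ref{thm:4} below. The rates are theirs. What we add is a splitting of the step into two vectors with nonnegative inner product, in terms of which the required inequalities hold coefficient by coefficient. Table \ref{tab} compares the three proofs.

\begin{table}[ht]
\centering\small
\caption{Proofs that yield the rates of \cite{kjh}.}\label{tab}
\medskip
\begin{tabular}{lllp{7.4cm}}
\toprule
Proof & Inequality & $L\gamma$ & Ingredients\\
\midrule
\cite{kjh} & PL, RPL & $(0,2)$ & Interpolation conditions, with multipliers and a quadratic identity for each case\\
\cite{ck} (tight factor) & PL & $(0,1]$ & A family of auxiliary minimization problems and a differential inequality for their values\\
This paper & PL, RPL & $(0,2)$ & Quadratic bounds at two points and a comparison of coefficients\\
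\bottomrule
\end{tabular}
\end{table}

Sect.~\ref{sec:pre} states the assumptions and proves our only lemma. The PL rates are derived in Sect.~\ref{sec:pl} and the RPL rates in Sect.~\ref{sec:rpl}. Sect.~\ref{sec:con} concludes.

\medskip\noindent\textbf{Notation.}
Inner products, norms and distances $d(\cdot,\cdot)$ are Euclidean. We write $\partial F=\nabla f+\partial h$, $e_i=F(x_i)-F_*$ and $X=\{x:F(x)\le F(x_1)\}$.

\section{Preliminaries}\label{sec:pre}

As in \cite{kjh}, there are two settings. In both, $h$ is closed, proper and convex.
\begin{condition}\label{con:1}
The gradient of $f$ is $L$-Lipschitz. In this setting we put $m=L$.
\end{condition}
\begin{condition}\label{con:2}
The gradient of $f$ is $L$-Lipschitz and $f$ is convex. In this setting we put $m=0$.
\end{condition}
The only property of $f$ that we need is
\begin{equation}\label{eq:quad}
-\frac m2\|y-x\|^2\le f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\frac L2\|y-x\|^2,\qquad x,y\in\R^d.
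\end{equation}
Indeed, the middle term equals $\int_0^1\ip{\nabla f(x+\tau(y-x))-\nabla f(x)}{y-x}\,d\tau$. Its absolute value is therefore at most $\frac L2\|y-x\|^2$, and it is nonnegative if $f$ is convex.

Let $\mu>0$ and $\G(x):=\frac1\gamma\bigl(x-\prox_{\gamma h}(x-\gamma\nabla f(x))\bigr)$. The PL inequality and the RPL inequality \cite{lili} on $X$ are, respectively,
\begin{align}
d(0,\partial F(x))^2&\ge2\mu(F(x)-F_*),\qquad x\in X,\label{eq:pl}\\
\|\G(x)\|^2&\ge2\mu(F(x)-F_*),\qquad x\in X.\label{eq:rpl}
\end{align}
We may assume $F(x_1)<+\infty$, since otherwise the PL bounds below are trivial and \eqref{eq:rpl} fails at $x_1$.

Throughout, $x_2$ is obtained from $x_1$ by \eqref{eq:pgm} with $\gamma\in(0,\frac2L)$. The optimality condition for the proximal map gives $s\in\partial h(x_2)$ with $x_2=x_1-\gamma(\nabla f(x_1)+s)$. Set
\[
p:=\nabla f(x_1)+s=\G(x_1),\qquad q:=\nabla f(x_2)+s\in\partial F(x_2),\qquad D:=\frac2\gamma(e_1-e_2),
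\]
and
\[
\alpha:=1+m\gamma\ge1,\qquad \beta:=1-L\gamma\in(-1,1).
\]
Since $\alpha\ne\beta$, there are unique vectors $a,b$ such that
\begin{equation}\label{eq:split}
p=a+b,\qquad q=\alpha a+\beta b.
\end{equation}
To motivate this choice, suppose that $f$ is a quadratic whose Hessian $H$ has only the extreme eigenvalues $-m$ and $L$. Then $q=(I-\gamma H)p$, so $a$ and $b$ are the orthogonal components of $p$ in the two eigenspaces. For general $f$, orthogonality weakens to an inequality.

\begin{lemma}\label{lem}
Under either condition, $\ip ab\ge0$ and
\begin{equation}\label{eq:key}
D\ge(1+\alpha)\|a\|^2+2(1+\beta)\ip ab+(1+\beta)\|b\|^2.
\end{equation}
\end{lemma}
\begin{proof}
The function $\phi=f+\ip s\cdot$ satisfies \eqref{eq:quad}, and its gradients at $x_1$ and $x_2$ are $p$ and $q$. Because $s\in\partial h(x_2)$, we have $D\ge\delta:=\frac2\gamma(\phi(x_1)-\phi(x_2))$.

Complete $x_1,x_2$ to a parallelogram with the vertices $y=x_2+\gamma a=x_1-\gamma b$ and $z=x_1-\gamma a=x_2+\gamma b$. By \eqref{eq:quad},
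\begin{align*}
\phi(x_2)+\gamma\ip qa-\tfrac{m\gamma^2}2\|a\|^2&\le\phi(y)\le\phi(x_1)-\gamma\ip pb+\tfrac{L\gamma^2}2\|b\|^2,\\
\phi(x_1)-\gamma\ip pa-\tfrac{m\gamma^2}2\|a\|^2&\le\phi(z)\le\phi(x_2)+\gamma\ip qb+\tfrac{L\gamma^2}2\|b\|^2.
\end{align*}
Drop the middle terms and substitute \eqref{eq:split}, $m\gamma=\alpha-1$ and $L\gamma=1-\beta$. The two lines become the two halves of
\begin{equation}\label{eq:sandwich}
2(1+\beta)\ip ab\ \le\ \delta-(1+\alpha)\|a\|^2-(1+\beta)\|b\|^2\ \le\ 2(1+\alpha)\ip ab.
\end{equation}
The left half gives \eqref{eq:key}. Since $\beta<\alpha$, the outer terms give $\ip ab\ge0$.
\end{proof}

\begin{remark}
Under Condition \ref{con:1} the vertex $z$ can be omitted. There $q-p=L\gamma(a-b)$, so the Lipschitz bound on $\nabla f$ reads $\|a-b\|\le\|a+b\|$, which is $\ip ab\ge0$.
\end{remark}

\begin{remark}
Comparing an upper and a lower model at an auxiliary point is the classical proof of cocoercivity \cite[Theorem 2.1.5]{nesterov}. The two halves of \eqref{eq:sandwich} are the known two-point inequalities of \cite{taylor1,taylor2} (see also \cite[Theorem 3.2]{rgp}), written in the variables $a,b$. The simplification below comes from these variables.
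\end{remark}

\section{Linear Convergence under the PL Inequality}\label{sec:pl}

Both PL rates follow by comparing \eqref{eq:key} with the expansion of $\|q\|^2$.

\subsection{Nonconvex Composite Case}

\begin{theorem}[{\cite[Theorem 1]{kjh}}]\label{thm:1}
Assume Condition \ref{con:1} and the PL inequality \eqref{eq:pl}.
\begin{enumerate}
\item For $0<\gamma\le\frac{\sqrt3}L$, we have $\displaystyle e_2\le\frac{(L\gamma+1)^2}{(L\gamma+1)^2+\gamma\mu(2+L\gamma)}\,e_1$.
\item For $\frac{\sqrt3}L<\gamma<\frac2L$, we have $\displaystyle e_2\le\frac{(L\gamma-1)^2}{(L\gamma-1)^2+\gamma\mu(2-L\gamma)}\,e_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $c:=\min\bigl\{\frac{1+\alpha}{\alpha^2},\frac{1+\beta}{\beta^2}\bigr\}>0$, reading the second entry as $+\infty$ if $\beta=0$. Each coefficient of
\[
c\|q\|^2=c\alpha^2\|a\|^2+2c\alpha\beta\ip ab+c\beta^2\|b\|^2
\]
is at most the corresponding one in \eqref{eq:key}. For the outer two, this is the definition of $c$. For the middle one, $c\alpha\le1+\frac1\alpha\le2$ gives $c\alpha\beta\le\max\{0,2\beta\}\le1+\beta$. As $\ip ab\ge0$, it follows that $D\ge c\|q\|^2$. In particular $x_2\in X$, so \eqref{eq:pl} gives $\|q\|^2\ge2\mu e_2$. Hence $e_1-e_2\ge c\gamma\mu e_2$, that is,
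\begin{equation}\label{eq:rate}
e_2\le\frac{e_1}{1+c\gamma\mu}.
\end{equation}

The first entry attains the minimum defining $c$ exactly when
\begin{equation}\label{eq:switch}
\alpha^2(1+\beta)-\beta^2(1+\alpha)=(\alpha-\beta)(\alpha+\beta+\alpha\beta)\ge0.
\end{equation}
So far the argument applies under either condition. Under Condition \ref{con:1}, $\alpha+\beta+\alpha\beta=3-L^2\gamma^2$. Thus $c=\frac{2+L\gamma}{(L\gamma+1)^2}$ in case 1 and $c=\frac{2-L\gamma}{(L\gamma-1)^2}$ in case 2.
\end{proof}

\subsection{Convex Composite Case}

\begin{theorem}[{\cite[Theorem 3]{kjh}}]\label{thm:2}
Assume Condition \ref{con:2} and the PL inequality \eqref{eq:pl}.
\begin{enumerate}
\item For $0<\gamma\le\frac3{2L}$, we have $\displaystyle e_2\le\frac{1}{1+2\gamma\mu}\,e_1$.
\item For $\frac3{2L}<\gamma<\frac2L$, we have $\displaystyle e_2\le\frac{(L\gamma-1)^2}{(L\gamma-1)^2+\gamma\mu(2-L\gamma)}\,e_1$.
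\end{enumerate}
\end{theorem}
\begin{proof}
Use \eqref{eq:rate} and \eqref{eq:switch} with $\alpha=1$. Now $\frac{1+\alpha}{\alpha^2}=2$ and $\alpha+\beta+\alpha\beta=3-2L\gamma$.
\end{proof}

The step sizes recommended in \cite{kjh} can be read off from \eqref{eq:rate}.

\begin{proposition}[{\cite[Propositions 2 and 4]{kjh}}]\label{prop:1}
The factors in Theorems \ref{thm:1} and \ref{thm:2} are smallest at $\gamma=\frac{\sqrt3}L$ and $\gamma=\frac3{2L}$, respectively.
\end{proposition}
\begin{proof}
Up to the stated step size, $cL\gamma$ equals $1-(L\gamma+1)^{-2}$ or $2L\gamma$, respectively, and increases. From there on it equals $(L\gamma-1)^{-2}-1$ and decreases.
\end{proof}

\noindent\textbf{Comparison.}
In \cite{kjh}, each of the four cases above uses four multipliers that are rational functions of the parameters, and its own identity reducing a weighted sum of constraints to a multiple of a square. Here one comparison proves \eqref{eq:rate} for both function classes and all step sizes. Cases arise only in evaluating a minimum of two numbers.

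The proof also explains the two regimes. The entries of the minimum are the values of $D/\|q\|^2$ for a gradient step on a parabola of curvature $-m$ (where $b=0$) and of curvature $L$ (where $a=0$). The thresholds $\frac{\sqrt3}L$ and $\frac3{2L}$ are the step sizes at which these two values agree.

\section{Linear Convergence under the RPL Inequality}\label{sec:rpl}

By Lemma \ref{lem}, $D\ge0$, so $x_1,x_2\in X$. The RPL inequality then gives
\begin{equation}\label{eq:both}
\|p\|^2\ge2\mu e_1,\qquad\|q\|^2\ge2\mu e_2.
\end{equation}
The first bound is \eqref{eq:rpl} at $x_1$. For the second, let $r=\G(x_2)$. Then $r-\nabla f(x_2)\in\partial h(x_2-\gamma r)$ and $q-\nabla f(x_2)\in\partial h(x_2)$, so $\ip{q-r}{r}\ge0$ by monotonicity of $\partial h$. This gives the known estimate $\|q\|\ge\|r\|$ \cite[Theorem 3.5]{dl}, and we apply \eqref{eq:rpl} at $x_2$.

\subsection{Nonconvex Composite Case}

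\begin{theorem}[{\cite[Theorem 5]{kjh}}]\label{thm:3}
Assume Condition \ref{con:1} and the RPL inequality \eqref{eq:rpl}. For $0<\gamma<\frac2L$,
\[
e_2\le\bigl(1-\gamma\mu(2-L\gamma)\bigr)e_1=\frac{L+\mu(L\gamma-1)^2-\mu}{L}\,e_1.
\]
\end{theorem}
\begin{proof}
Since $\alpha>\beta$, \eqref{eq:key} contains the usual sufficient decrease bound $D\ge(1+\beta)\|p\|^2$. By \eqref{eq:both}, $e_1-e_2\ge\gamma\mu(2-L\gamma)e_1$.
\end{proof}

\subsection{Convex Composite Case}

\begin{theorem}[{\cite[Theorem 7]{kjh}}]\label{thm:4}
Assume Condition \ref{con:2} and the RPL inequality \eqref{eq:rpl}.
\begin{enumerate}
\item For $0<\gamma\le\frac1L$, we have $\displaystyle e_2\le\frac{1-\gamma\mu}{1+\gamma\mu}\,e_1$.
\item For $\frac1L<\gamma\le\frac3{2L}$, we have $\displaystyle e_2\le\frac{2-L\gamma-\gamma\mu(3-2L\gamma)}{2-L\gamma+\gamma\mu}\,e_1$.
\item For $\frac3{2L}<\gamma<\frac2L$, we have $\displaystyle e_2\le\frac{(L\gamma-1)^2}{(L\gamma-1)^2+\gamma\mu(2-L\gamma)}\,e_1$.
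\end{enumerate}
\end{theorem}
\begin{proof}
The proof of Theorem \ref{thm:2} used \eqref{eq:pl} only through $\|q\|^2\ge2\mu e_2$, so case 3 follows from \eqref{eq:both}.

Let $\gamma\le\frac3{2L}$. With $\alpha=1$, \eqref{eq:key} and \eqref{eq:split} give
\begin{align*}
2\|p\|^2-D&\le(1-\beta)\bigl(2\ip ab+\|b\|^2\bigr),\\
\|p\|^2-\|q\|^2&=(1-\beta)\bigl(2\ip ab+(1+\beta)\|b\|^2\bigr).
\end{align*}
Put $\theta:=\min\{1,1+\beta\}\in[\frac12,1]$. Since $\ip ab\ge0$, the second right-hand side is at least $\theta$ times the first. Therefore $\theta D\ge(2\theta-1)\|p\|^2+\|q\|^2$. By \eqref{eq:both}, $\theta(e_1-e_2)\ge\gamma\mu\bigl((2\theta-1)e_1+e_2\bigr)$, that is,
\begin{equation}\label{eq:rate2}
e_2\le\frac{\theta-(2\theta-1)\gamma\mu}{\theta+\gamma\mu}\,e_1.
\end{equation}
Finally, $\theta=1$ in case 1 and $\theta=2-L\gamma$ in case 2.
\end{proof}

\begin{proposition}[{\cite[Propositions 6 and 8]{kjh}}]
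For fixed $\mu$, the factor in Theorem \ref{thm:3} is smallest at $\gamma=\frac1L$. If $\mu<L$, the factor in Theorem \ref{thm:4} is smallest at $\gamma=\min\bigl\{\frac3{2L},\frac2{L+\sqrt{L\mu}}\bigr\}$.
\end{proposition}
\begin{proof}
The first claim holds because $\gamma(2-L\gamma)$ is largest at $\frac1L$. For the second, the factor increases on $[\frac3{2L},\frac2L)$ by the proof of Proposition \ref{prop:1}. On $(0,\frac3{2L}]$ it equals $1-2/S$ with $S=\frac1{\gamma\mu}+\frac1\theta$, by \eqref{eq:rate2}. The function $S$ decreases up to $\frac1L$. From there on it is the convex function $\frac1{\gamma\mu}+\frac1{2-L\gamma}$, whose derivative vanishes at $\frac2{L+\sqrt{L\mu}}>\frac1L$.
\end{proof}

\noindent\textbf{Comparison.}
Case 1 of Theorem \ref{thm:4} goes back to Zhang and Zhang \cite{zhang}, whose refined descent lemma corresponds to $\theta=1$. In \cite{kjh}, each of the three cases has its own list of multipliers. Above, the first two are the single formula \eqref{eq:rate2}, and the third is inherited from the PL setting.

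\section{Conclusion}\label{sec:con}

All four convergence theorems of Kong, Jiang and He follow from one elementary lemma, once the step is split according to the two extreme curvatures of $f$. The argument uses the PL inequality only at the new iterate. It therefore does not recover the tight factor $\bigl(\frac{\alpha}{\alpha+\gamma\mu}\bigr)^2$ for $\gamma\le\frac1L$, which Cortild and Ketels \cite{ck} obtain by using that inequality along a whole curve. Their question about the tight factor for $\gamma>\frac1L$ is not addressed here.

\end{document}
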